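# The price of linear parameterisation in adaptive integer optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Scalable binary decision rules are linear combinations of basis functions. We determine what this linearity costs when a requirement that depends on $k$ uncertain parameters must be covered by whole lots. An unrestricted policy wastes at most one lot. If each basis function depends on at most $d$ linear forms, the best worst-case surplus on an explicit piecewise linear instance is exactly $\lceil k/d\rceil$ lots, however many functions are used and however they are selected. If the functions are arbitrary but must serve all linear requirements with coefficients in $\{1,\dots,p\}$, then slightly more than $p^d$ of them give the same optimal value as $p\to\infty$. When the coefficients are here-and-now decisions, no basis computed from the data in polynomial time guarantees surplus $o(k)$, assuming the randomized exponential time hypothesis. Conversely, in every multistage fixed-recourse problem on a box, the axis-aligned rules of Bertsimas and Georghiou reproduce the constraint values of any affine rule for the continuous relaxation within $O(k)$ times the largest column $\ell_1$-norm. Neither arbitrary hyperplanes nor preselected bases of polynomial size improve this order in the worst case. We also give an expected-cost problem on which preselected bases of polynomial size have a relative gap bounded away from zero.

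**Keywords** Adaptive optimization · Binary decision rules · Lower bounds · Ridge functions

**Mathematics Subject Classification** 90C15 · 90C11 · 41A46

## 1 Introduction

This paper asks how much is lost when the integer decisions of an adaptive optimization problem are required to be linear in their parameters. The problems we have in mind are of the following type. An uncertain vector $\xi$ ranges over $\Xi\subset\mathbb R^k$, and we choose non-anticipative real-valued functions $x(\cdot)$ and $q$ binary functions $y(\cdot)$ to solve

$$
\begin{array}{ll}
\text{minimize}&\mathbb E\big(c_0(\xi)^\top x(\xi)+c(\xi)^\top y(\xi)\big)\\
\text{subject to}&Ax(\xi)+By(\xi)\le H\xi+h,\qquad\forall\xi\in\Xi,
\end{array}\tag{1.1}
$$

or its worst-case variant.

Real-valued decisions are commonly restricted to affine functions [4], or to the span of a larger basis [13]. Much is known about the quality of this restriction. Affine rules are optimal for a class of one-dimensional multistage problems [9], and there are nearly matching upper and lower bounds for two-stage covering problems [8].

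Bertsimas and Georghiou [7], building on [5], carried the approach over to binary decisions. Their rules are

$$
y(\xi)=YG(\xi),\qquad Y\in\mathbb Z^{q\times g},\qquad G_j(\xi)=\mathbf 1(\alpha_j^\top\xi\ge\beta_j),\tag{1.2}
$$

with every component constrained to $[0,1]$. For a box $\Xi$ and axis-aligned hyperplanes, the best rule solves one mixed-integer linear problem of polynomial size. The construction has since been extended, for example to endogenous uncertainty [11]. In the experiments of [7], it is much faster than the nonlinearly parameterised rules of [6], but its costs are up to 40% higher. The remedy proposed there is to enrich $G$. This raises a basic question: how much quality can a richer basis buy?

We know of no earlier quantitative answer. The hardness theorem of [7] concerns the computation of the best rule, not its quality. Khalife et al. [17] show that linear combinations of halfspace indicators do not represent all piecewise constant functions. Thomä et al. [24] show that, in robust problems, the real-valued liftings of [13] do not improve on affine rules under the usual outer approximation of the lifted set. The obstruction that we identify comes from integrality. It persists when the lifted set is handled exactly and when a linear rule solves the continuous relaxation.

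Our contributions are as follows; see also Table 1.

1. We prove that integer-valued sums of functions of $d$ linear forms lose at least $\lceil k/d\rceil$ units against every requirement that is sufficiently curved, in a sense made precise in Sect. 2.2. Separable requirements attain the bound. On such instances, no number of oblique hyperplanes in (1.2) improves the worst-case surplus of the coordinate axes.
2. We determine the trade-off between size and surplus for arbitrary bases that must serve all linear requirements with coefficients in $\{1,\dots,p\}$. For fixed $k$, a surplus of at most $m+1-\varepsilon$, with $m\geq 1$ an integer, needs $\Omega(p^{k/m})$ functions. This yields the value $\lceil k/d\rceil$ a second time.
3. We show, under the randomized exponential time hypothesis, that polynomial-time adaptation of the basis to the data cannot guarantee surplus $o(k)$ in a random-recourse problem.
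4. We give an additive guarantee for axis-aligned rules in all multistage fixed-recourse problems on a box. The benchmark is any separable piecewise linear rule for the continuous relaxation. The dependence on $k$ is optimal.
5. For an expected-cost covering problem, we show that the best relative gap of a preselected basis of size $k^d$ is asymptotically between $\Omega(1/d^2)$ and $1/d$.

**Table 1** Best worst-case surplus, in lots, for the covering problems of Sects. 2 and 3. An unrestricted policy has surplus at most 1 in every row.

| Basis | Requirement | Surplus |
|---|---|---|
| Any number of functions of $d$ linear forms, selected with full knowledge | Example 1 | $\lceil k/d\rceil$ |
| $\lfloor p^d\log p\rfloor$ arbitrary functions, selected before $a$ | $a^\top\xi$ with $a\in\{1,\dots,p\}^k$ | $\lceil k/d\rceil+o(1)$ as $p\to\infty$ |
| Computed from the instance in polynomial time | $a^\top\xi$ with $a$ a here-and-now decision | At most $k+1$; conditionally not $o(k)$ |

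Our lower bounds share one mechanism. Linear parameterisations remain simple after taking low powers, while an integer function with small surplus takes so few values locally that its low powers can tell them apart.

Several ingredients are classical. Our notion of order adapts that of Minsky and Papert [21], and finite differences are a standard tool for ridge functions [22]. Polynomials are applied entrywise to low-rank matrices in [1, 2]. Theorem 2 rests on a quantitative form of the minimal support property of kernels that satisfy the Strang–Fix conditions [10]. We also use the prefix search for Fourier coefficients of [19], the factorization norm of [20] and the rounding method of [3].

Sections 2 and 3 treat worst-case problems with fixed and random recourse, respectively. Section 4 gives the multistage guarantee, and Sect. 5 treats expected costs. The longer proofs are in the Appendix.

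**Notation** Unlike [7], we do not count a constant coordinate among the $k$ parameters. We write $\operatorname{osc}(R)=\sup R-\inf R$, $t^+=\max\{t,0\}$ and $\chi(t)=\exp(2\pi\mathrm it)$. The fractional part of $t$ is $\{t\}$. For real $t$, we set $\binom tl=t(t-1)\cdots(t-l+1)/l!$. Basis functions are measurable. All lower bounds allow real coefficients, provided the resulting rule is integer-valued.

## 2 Linear parameterisations for fixed-recourse problems

In this section, we study the task of covering an uncertain requirement $f(\xi)$ with lots of unit size:

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sup_{\xi\in[0,1]^k}\big(z(\xi)-f(\xi)\big)\\[2mm]
\text{subject to}&y(\xi)\in\{0,1\}^q,\quad z(\xi)=\displaystyle\sum_{j=1}^q y_j(\xi)\ge f(\xi),\qquad\forall\xi\in[0,1]^k.
\end{array}\tag{2.1}
$$

Here $p$ is a positive integer, $q=kp$, and $f(\xi)=\sum_i f_i(\xi_i)$, where each $f_i:[0,1]\to[0,p]$ is $p$-Lipschitz. We call the objective the *surplus*. For linear $f$, it is the worst-case final stock in an inventory model such as that of [7, Sect. 5.1]. In general, it is the worst-case regret against the continuous relaxation.

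The policy $z=\lceil f\rceil$ has surplus at most 1. Every feasible policy has surplus at least $\operatorname{osc}(z-f)$. Our lower bounds let each decision observe all of $\xi$, so they also hold under any non-anticipativity constraints.

### 2.1 Structure of the decision rules

We say that a function $z$ has *order* $d$ if

$$
z(\xi)=\sum_{l=1}^L\phi_l(A_l\xi),\qquad A_l\in\mathbb R^{d\times k},
$$

where $L$ is finite and the functions $\phi_l$ are arbitrary. A rule has order $d$ if all of its components do.

The rules (1.2), with any hyperplanes, have order 1, as do those of [5]. The rules of [6] compare two maxima of $P$ affine functions, and so have order $2P-1$. A tree of depth $d$ with hyperplane splits, as in [23], has order $d$.

The next construction is in the spirit of constant depth rules [14]. For $d=1$, its second part gives the axis-aligned rules of [7, Sect. 2.3].

**Proposition 1** *Split the coordinates into $\lceil k/d\rceil$ blocks of size at most $d$.*

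*(i) Problem (2.1) has a feasible rule of order $d$ with surplus at most $\lceil k/d\rceil$.*

*(ii) Cut each axis into $r$ equal intervals, and let $G$ consist of the indicators of the grid cells of each block. Then $g\le kr^d$, and some feasible rule $YG$ with integer $Y$ has surplus at most $\lceil k/d\rceil+kp/r$. The closed convex hull of $\{(\xi,G(\xi)):\xi\in[0,1]^k\}$ is a product of $\lceil k/d\rceil$ polytopes, each with at most $(2r)^d$ vertices.*

*Proof* For a block $I$, let $f_I=\sum_{i\in I}f_i$. In (i), put $z_I=\lceil f_I\rceil$. In (ii), let $z_I$ be the ceiling of the supremum of $f_I$ over the current cell, so that $0\le z_I-f_I\le1+|I|p/r$. In both cases, assign to the block the lots $\mathbf 1(z_I\ge j)$, $j=1,\dots,|I|p$.

The lifted set is a product over the blocks. The closure of each factor is a union of at most $r^d$ boxes of dimension at most $d$. □

The last assertion means that, for fixed $d$, the duality argument of [7] gives an exact reformulation of polynomial size. If $\xi_i$ is revealed at stage $i$, the same totals can be ordered stage by stage, by rounding up the partial sums within each block.

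### 2.2 Rules with arbitrarily many hyperplanes

Let $\Xi\subset\mathbb R^k$ be a compact convex set with non-empty interior. We define the *depth* of a continuous function $f:\Xi\to\mathbb R$ by

$$
\delta(f)=\sup_{\xi_0,\ \ell}\Big(\min_{\xi\in\partial\Xi}(f-\ell)(\xi)-(f-\ell)(\xi_0)\Big),
$$

where $\xi_0$ ranges over the interior of $\Xi$ and $\ell$ over the linear functions.

**Theorem 1** *If $f$ is continuous and $z:\Xi\to\mathbb Z$ has order $d$, then*

$$
\operatorname{osc}(z-f)\ge\min\{\lceil k/d\rceil,\ \delta(f)\}.
$$

*Proof* Suppose that $E=\operatorname{osc}(z-f)$ is smaller than both numbers. After adding a constant to $f$, we have $0\le z-f\le E$. Put $m=\lceil k/d\rceil-1$, so that $md<k$ and $E<m+1$. Choose $\xi_0$ and $\ell$ such that

$$
\min_{\partial\Xi}(f-\ell)>(f-\ell)(\xi_0)+E.\tag{2.2}
$$

Let $t=z(\xi_0)$, and consider

$$
\Phi(\xi)=\prod_{j=1}^m\big(z(\xi)-t-j\big).
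$$

Expanding the product gives $\Phi=\Phi_1+\dots+\Phi_L$ with $L\ge1$, where each $\Phi_l$ depends on at most $md<k$ linear forms. Hence $\Phi_l$ is invariant along some vector $v_l\ne0$. Write $v_J=\sum_{l\in J}v_l$. Then

$$
\sum_{J\subseteq\{1,\dots,L\}}(-1)^{|J|}\,\Phi(\xi+v_J)=0\tag{2.3}
$$

whenever all the points $\xi+v_J$ lie in $\Xi$. Indeed, for $l\notin J$, the contributions of $\Phi_l$ at $J$ and $J\cup\{l\}$ cancel. The identity remains valid if the $v_l$ are rescaled or negated.

Perturb $\ell$, preserving (2.2), so that $\ell(v_l)\ne0$ for all $l$. Choose the signs of the $v_l$ so that $\ell(v_l)>0$. The compact set

$$
K=\{\xi\in\Xi:(f-\ell)(\xi)\le(f-\ell)(\xi_0)+E\}
$$

lies in the interior of $\Xi$. We may therefore shrink the $v_l$ until

$$
\xi+v_J\in\Xi,\qquad f(\xi+v_J)<f(\xi)+m+1-E,\qquad\forall\xi\in K,\ \forall J.\tag{2.4}
$$

The set $S=\{\xi\in\Xi:z(\xi)\le t\}$ contains $\xi_0$. Pick $\xi\in S$ with

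$$
\ell(\xi)\ge\ell(\xi_0)\qquad\text{and}\qquad\ell(\xi)>\sup_S\ell-\min_l\ell(v_l).
$$

Since $f(\xi)\le z(\xi)\le t\le f(\xi_0)+E$, we have $\xi\in K$.

For $J\ne\emptyset$, the point $\xi+v_J$ lies outside $S$, so $z(\xi+v_J)\ge t+1$. On the other hand, (2.4) gives $z(\xi+v_J)\le f(\xi+v_J)+E<t+m+1$. If $m=0$, this is already a contradiction. Otherwise, it shows that $\Phi(\xi+v_J)=0$ for every $J\ne\emptyset$. But $\Phi(\xi)\ne0$, because $z(\xi)\le t$. This contradicts (2.3). □

*Example 1* Let $p=4k$ and $f(\xi)=p\sum_i(\xi_i-\tfrac12)^+$. This is the total shortfall of $k$ sites with demands $p\xi_i$ and stocks $p/2$. Up to an affine function, $f$ equals $\frac p2\sum_i|\xi_i-\frac12|$, so $\delta(f)\ge p/4=k$. By Theorem 1 and Proposition 1, *the best surplus of a rule of order $d$ is exactly $\lceil k/d\rceil$.*

In particular, the axis-aligned rule with total $\sum_i(\lfloor f_i(\xi_i)\rfloor+1)$ is optimal among all rules (1.2). If we add a storage limit of $3/2$ lots, the problem remains feasible, but every rule of order less than $k$ becomes infeasible.

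The lower bound is not special to covering problems. Let $c$ be an integer vector, and suppose that

$$
f(\xi)=\min\{c^\top y:\ Ax+By\le H\xi+h,\ \ x,y\text{ real}\}
$$

is finite on $\Xi$. Dividing the lot size by $N$ amounts to multiplying the right-hand side by $N$.

**Corollary 1** *Suppose that the epigraph of $f$ has a vertex above an interior point of $\Xi$. Then $\delta(f)>0$. If $N\ge k/\delta(f)$, every feasible policy for the right-hand side $N(H\xi+h)$ in which $y$ is integer-valued and has order $d$ satisfies*

$$
\sup_{\xi\in\Xi}\big(c^\top y(\xi)-Nf(\xi)\big)\ge\lceil k/d\rceil.
$$

*Proof* The function $f$ is polyhedral and convex. The vertex is thus the unique minimizer of $f-\ell$ for some linear $\ell$, which gives $\delta(f)>0$. Now apply Theorem 1 to $Nf$ and $z=c^\top y\ge Nf$. □

### 2.3 Rules with arbitrary basis functions

Theorem 1 needs a nonlinear requirement. If $f(\xi)=a^\top\xi$ and $a$ is known, the hyperplanes $a^\top\xi=j$ give surplus at most 1. A general-purpose basis, however, should work for all $a$, as the coordinates $\xi_1,\dots,\xi_k$ do for real-valued decisions. We now bound the number of directions that one basis can serve, with no restriction on the shape of its functions.

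**Theorem 2** *Let $G_1,\dots,G_g$ be functions on $[0,1]^k$, let $m\ge1$ be an integer, and let $\varepsilon\in(0,1]$. Let $\mathcal A\subset\mathbb Z^k\setminus\{0\}$ consist of pairwise non-parallel vectors. Suppose that, for each $a\in\mathcal A$, some integer-valued $z_a$ in the span of $G$ satisfies $\operatorname{osc}(z_a-a^\top\xi)\le m+1-\varepsilon$. Then*

$$
|\mathcal A|\le\frac4\varepsilon\left(\frac{64\,m\,(g+k+m)}{\varepsilon^2}\right)^m.
$$

*Proof* Let $\xi$ be uniform on $[0,1]^k$, and let $\|\cdot\|$ denote the $L^2$-norm. The proof has two parts. We first show that a polynomial of degree at most $m$ in $(\xi,G)$ is correlated with a function of $\{a^\top\xi\}$. We then count dimensions.

Fix $a\in\mathcal A$. Choose a constant $\gamma$ such that $R=z_a-a^\top\xi-\gamma$ takes values in $[0,m+1-\varepsilon]$. The variable $\tau=\{R\}=\{-a^\top\xi-\gamma\}$ is uniform on $[0,1)$. Define

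$$
v_l=\binom Rl,\qquad u_l(\tau)=\mathbb E(v_l\mid\tau)-\mathbb Ev_l,\qquad l=0,\dots,m.
$$

If $\tau\in J=(1-\varepsilon,1)$, then $R-\tau\in\{0,\dots,m-1\}$. On this event, Vandermonde's identity gives

$$
0=\binom{R-\tau}{m}=\sum_{l=0}^m\binom{-\tau}{m-l}v_l.
$$

Conditioning on $\tau=t$, we obtain for almost every $t\in J$ that

$$
P(t):=\sum_{l=0}^m\binom{-t}{m-l}\mathbb Ev_l=-\sum_{l=0}^m\binom{-t}{m-l}u_l(t).
$$

The polynomial $P$ has degree $m$ and leading coefficient $\pm1/m!$. By the Korkine–Zolotareff theorem [18], a monic polynomial of degree $m$ has $L^1$-norm at least $\varepsilon(\varepsilon/4)^m$ on an interval of length $\varepsilon$. Its $L^2$-norm there is thus at least $\sqrt\varepsilon(\varepsilon/4)^m$. Since $|\binom{-t}{j}|\le1$ for $t\in[0,1]$, it follows that

$$
\sum_{l=0}^m\|u_l\|\ge\frac{\sqrt\varepsilon\,(\varepsilon/4)^m}{m!}.
$$

We also have $|v_l|\le\binom{m+1}{l}$. For $l\geq1$, this holds because $\binom Rl$ is at most 1 in absolute value on $[0,l-1]$, and is non-negative and increasing thereafter. Hence $\sum_l\|v_l\|\le2^{m+1}$, and some $l$ satisfies

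$$
\|u_l\|\ge\eta\|v_l\|>0,\qquad\text{where}\quad\eta=\frac{\sqrt\varepsilon\,(\varepsilon/8)^m}{2\,m!}.
$$

For this $l$, put $w_a=u_l(\tau)/\|u_l\|$. Then $\langle w_a,v_l\rangle=\|u_l\|\ge\eta\|v_l\|$.

Let $V$ be the space of square-integrable functions that are polynomials of degree at most $m$ in $(\xi,G)$. It contains $v_l$, so the projection of $w_a$ onto $V$ has norm at least $\eta$.

The function $w_a$ has mean zero and depends only on $\{a^\top\xi\}$. Its Fourier coefficients are therefore supported on the non-zero multiples of $a$. As the vectors in $\mathcal A$ are pairwise non-parallel, the $w_a$ are orthonormal. Applying Bessel's inequality to an orthonormal basis of $V$ yields

$$
\eta^2|\mathcal A|\le\dim V\le\binom{g+k+m}{m}\le\frac{(g+k+m)^m}{m!}.
$$

The claim follows from $m!\le m^m$. □

For a basis $G$, consider the best surplus of a rule in its span in Problem (2.1) with $f=a^\top\xi$, and take the maximum over $a\in\{1,\dots,p\}^k$. Let $\sigma(p,g)$ be the infimum of this quantity over all bases with at most $g$ functions.

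**Corollary 2** *Let $k\ge2$, let $d,m\ge1$ be integers, and let $\varepsilon\in(0,1]$.*

*(i) If $\sigma(p,g)<m+1-\varepsilon$, then $g+k+m\ge\varepsilon^3p^{k/m}/(768m)$.*

*(ii) Fix $k$ and $d$. If $p\to\infty$ with $g/p^d\to\infty$ and $\log g/\log p\to d$, then $\sigma(p,g)\to\lceil k/d\rceil$.*

*(iii) If $p\ge k$ and $g\le p^d$, then $\sigma(p,g)\ge k/(d+13)-1$.*

*The lower bounds also hold with $\operatorname{osc}(z-f)$ in place of the surplus and without the constraint $z\ge f$.*

*Proof* (i) At least $p^k(1-\sum_{j\ge2}j^{-2})\ge p^k/3$ vectors in $\{1,\dots,p\}^k$ have greatest common divisor 1. They are pairwise non-parallel. Apply Theorem 2 and use $(\varepsilon/12)^{1/m}\ge\varepsilon/12$.

(ii) The upper bound is Proposition 1(ii) with $r=\lfloor(g/k)^{1/d}\rfloor$. For the lower bound, let $m=\lceil k/d\rceil-1$. If $m=0$, it suffices to note that $\{a^\top\xi\}$ takes every value in $[0,1)$. Otherwise $k/m>d$, so for each $\varepsilon$ the conclusion of (i) fails for large $p$.

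(iii) We may assume that $\sigma(p,g)<k$. Apply (i) with $m=\lfloor\sigma(p,g)\rfloor+1\le k$ and $\varepsilon=1$. This gives $p^{k/m}\le2304\,p^{d+1}\le p^{d+13}$. □

The grid of Proposition 1 is therefore asymptotically optimal among all bases of comparable size.

## 3 Data-dependent bases for random-recourse problems

One may hope to escape Theorem 2 by computing the basis from the problem data. In this section, we show that this fails when the relevant direction is itself a decision. Consider

$$
\begin{array}{ll}
\text{minimize}&\displaystyle\sup_{\xi\in[0,1]^k}\Big(\sum_jy_j(\xi)-a^\top\xi\Big)\\[2mm]
\text{subject to}&a\in\mathcal A,\quad y(\xi)\in\{0,1\}^{kp},\quad\displaystyle\sum_jy_j(\xi)\ge a^\top\xi,\qquad\forall\xi\in[0,1]^k.
\end{array}\tag{3.1}
$$

Here $p\le k$, and $\mathcal A\subseteq\{0,\dots,p-1\}^k$ is described by linear inequalities in the binary digits of the here-and-now decision $a$. If $\mathcal A\ne\emptyset$, the optimal value is at most 1.

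A *basis generator* is a polynomial-time algorithm that reads an instance and returns a basis $G$. We require that $G$ takes rational values at rational points, and that these values can be computed in polynomial time. The generator *guarantees* $E(k)$ if, whenever $\mathcal A\ne\emptyset$, the optimal value of (3.1) with $y$ restricted to the span of $G$ is at most $E(k)$. We place no limit on the time spent solving the restricted problem.

Proposition 1(ii), with $d=1$ and $r=kp$, gives a generator that guarantees $k+1$. The *randomized exponential time hypothesis* (cf. [16]) states that, for some $\kappa>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\kappa n})$.

**Theorem 3** *Under the randomized exponential time hypothesis, no basis generator guarantees $E(k)=o(k)$.*

*Proof* See Appendix. □

The proof recovers a here-and-now solution from any good basis. The enrichment heuristic of [7, Sect. 5.1] obtains its directions by solving expensive auxiliary problems. Theorem 3 shows that some such expense is unavoidable in general.

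## 4 Axis-aligned rules for multistage problems

We now show that the rules of [7] achieve an error of order $k$ in a general setting. Consider Problem (1.1) on $\Xi=[0,1]^k$, with any distribution and integrable costs. Decision $y_j$ may observe the coordinates in a given set $I_j$. This covers every multistage information structure. Let $\Delta$ be the largest $\ell_1$-norm of a column of $B$.

Fix a subdivision of each axis into $s$ intervals. A *separable rule* is a function $\bar y:\Xi\to[0,1]^q$ such that each $\bar y_j$ is a constant plus $\sum_{i\in I_j}\bar y_{ji}(\xi_i)$, where $\bar y_{ji}$ is continuous and affine on each interval. Affine rules correspond to $s=1$.

**Theorem 4** *For every separable rule $\bar y$ and every integer $r\ge q$, there is a non-anticipative binary rule $y$ of the form (1.2), with axis-aligned hyperplanes and fewer than $sr$ breakpoints per axis, such that*

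$$
\|B(y(\xi)-\bar y(\xi))\|_\infty\le2(s+2)(k+1)\Delta,\qquad\forall\xi\in\Xi,
$$

$$
\mathbb E\big(c(\xi)^\top y(\xi)\big)\le\mathbb E\big(c(\xi)^\top\bar y(\xi)\big)+\tfrac1r\,\mathbb E\|c(\xi)\|_1.
$$

The first bound does not depend on the number of decisions or constraints. Its proof uses the following form of the Beck–Fiala argument [3].

**Lemma 1** *Let $\lambda\ge0$ be a vector whose entries are partitioned into groups that each sum to 1. Let $Q$ be a matrix whose columns have $\ell_1$-norm at most $\kappa$, and let $b$ be a cost vector. Then there is a binary vector $w$, with the same group sums and with support contained in that of $\lambda$, such that $b^\top w\le b^\top\lambda$ and $\|Q(w-\lambda)\|_\infty\le2\kappa$.*

*Proof* Suppose that the current vector has $n>0$ fractional entries. They lie in at most $n/2$ groups. Call a row of $Q$ heavy if its absolute sum over these entries exceeds $2\kappa$. Fewer than $n/2$ rows are heavy. Hence some non-zero direction, supported on the fractional entries, preserves all group sums and all heavy rows.

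Move in this direction or its opposite, without increasing the cost, until another entry becomes binary. Repeat until none is fractional. The value of a row is constant while the row is heavy, and changes by at most $2\kappa$ afterwards. □

*Proof of Theorem 4* As noted in the proof of [7, Proposition 6], an axis-aligned binary rule depends on only one coordinate. We first select that coordinate, then discretise it, and finally round.

*Step 1.* Put $\lambda_{ji}=\operatorname{osc}(\bar y_{ji})$, $\lambda_{j+}=\min\bar y_j$ and $\lambda_{j-}=1-\max\bar y_j$. Since $\Xi$ is a box, these weights sum to 1 for each $j$. Moreover,

$$
\bar y_j(\xi)=\lambda_{j+}\cdot1+\lambda_{j-}\cdot0+\sum_{i\in I_j}\lambda_{ji}\psi_{ji}(\xi_i),
$$

where $\psi_{ji}=(\bar y_{ji}-\min\bar y_{ji})/\lambda_{ji}$ takes values in $[0,1]$ and terms of weight zero are omitted.

For each row $\mu$ of $B$, each axis $i$ and each of its $s+1$ knots $\beta$, give $Q$ a row with entries $B_{\mu j}\psi_{ji}(\beta)$ in the columns $(j,i)$. For each $\mu$, add a row with entries $B_{\mu j}$ in the columns $(j,+)$. All other entries are zero, so the column norms are at most $(s+1)\Delta$. The cost of a column is the expected cost of using its function as decision $j$.

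Lemma 1 selects one function $\tilde y_j\in\{0,1\}\cup\{\psi_{ji}:i\in I_j\}$ for each $j$, without increasing the expected cost. Each component of $B(\tilde y-\bar y)$ is a constant plus $k$ univariate piecewise linear functions. Each of these $k+1$ terms is bounded by $2(s+1)\Delta$ at the knots, and hence everywhere.

*Step 2.* Cut each of the $s$ intervals of every axis into $r$ equal parts, closed on the left. On each part, replace $\tilde y_j$ by its value at the left endpoint. Every decision changes by at most $1/r$. Thus every row changes by at most $q\Delta/r\le\Delta$, and the expected cost by at most $\mathbb E\|c(\xi)\|_1/r$.

*Step 3.* Fix an axis $i$ and one of its parts $F$. The decisions assigned to axis $i$ are now constant on $F$. Round them with Lemma 1, using for each $j$ a group with the two options 1 and 0. Option 1 has the $j$th column of $B$ and the cost $\mathbb E(c_j(\xi)\mathbf 1(\xi_i\in F))$. Option 0 has a zero column and zero cost.

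Do this for every axis and every part. The expected cost does not increase. At any $\xi$, each axis contributes an error of at most $2\Delta$.

The resulting functions are binary step functions of one observed coordinate, so they have the form (1.2). The total error is at most $2(s+1)(k+1)\Delta+\Delta+2k\Delta\le2(s+2)(k+1)\Delta$. □

Given the expectations that appear in the proof, the construction takes time polynomial in $r$ and the size of the data. The real-valued decisions $x(\cdot)$ are left unchanged. If $(x,\bar y)$ satisfies the constraints with slack $2(s+2)(k+1)\Delta$, then $(x,y)$ is feasible.

*The linear dependence on $k$ is optimal.* Take $B=(1,\dots,1)$, $p=4k$, $q=kp$ and $\bar y_j=f/q$, so that $\Delta=1$. Every binary rule has error at least $\operatorname{osc}(z-f)/2$. For the requirement of Example 1, where $s=2$, every rule (1.2) therefore has error at least $k/2$. For linear requirements, where $s=1$, Corollary 2(iii) gives a worst-case error of $\Omega(k)$ for every preselected basis of size polynomial in $k$.

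## 5 Expected-cost problems

The preceding lower bounds concern the worst scenario. In this section, we show that a loss also occurs on average, and that it can be a fixed fraction of the total cost.

Let $n\ge2$ and $k=n^2$. Let $\mathcal A$ be the set of vectors in $\{0,1\}^k$ with exactly $n$ ones. The vector $a\in\mathcal A$ specifies which customers are served, $\xi_i$ is the demand of customer $i$, and $n$ lots of unit cost are available. We take $a$ and $\xi$ to be independent and uniform on $\mathcal A$ and $[0,1]^k$. The optimal policy is $\lceil a^\top\xi\rceil$, with expected cost $(n+1)/2$.

**Theorem 5** *Let $d\ge1$ be an integer, and let $z(a,\xi)$ be integer-valued with $a^\top\xi\le z(a,\xi)\le n$. Suppose that one of the following holds.*

*(a) The functions $z(a,\cdot)$, $a\in\mathcal A$, lie in the span of at most $k^d$ functions of $\xi$.*

*(b) The function $z$ is a linear combination of products of at most $d$ halfspace indicators in $(a,\xi)$, and the coefficients have absolute sum at most $k^d$.*

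*Then*

$$
\mathbb E\,z(a,\xi)\ge\frac n2+\frac1{500\,n}\Big\lfloor\frac n{16d}\Big\rfloor^2.
$$

*Proof* See Appendix. □

In (a), the basis is selected before the data $a$. In (b), there is a single instance in which $a$ is uncertain, and the hyperplanes may be selected with full knowledge of that instance. For fixed $d$ and $n\to\infty$, the relative gap is $\Omega(1/d^2)$ in both cases.

For an upper bound in case (a), use the functions $\mathbf 1(\sum_{i\in I}\xi_i>j)$ with $0\le j<|I|\le d$. There are at most $k^d$ of them. Rounding up within blocks of $d$ served customers costs $n/2+\lceil n/d\rceil/2$ in expectation, so the relative gap tends to $1/d$.

## 6 Conclusions

We have determined the worst-case price of linear parameterisation for covering by whole lots. Limiting the order of the basis functions to $d$, or limiting their number to about $p^d$, leads to the same value $\lceil k/d\rceil$ on the respective instances. On boxes, the axis-aligned rules of [7] always track an affine rule with an error of order $k\Delta$. Oblique hyperplanes and preselected bases of polynomial size do not improve this order in the worst case.

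These results do not say that enrichment is useless on a particular instance. They also do not limit nonlinear parameterisations of unbounded order, such as $K$-adaptability [15] or the rounding of an optimized real-valued rule.

Three questions remain open. We have not closed the gap between $1/d^2$ and $1/d$ for expected costs. We do not know whether the bound on the coefficients in Theorem 5(b) can be dropped. Finally, Theorem 4 is proved only for boxes.

## 7 Appendix: Technical proofs

*Proof of Theorem 3* Suppose that a generator guarantees $E(k)=o(k)$, and fix $\theta>0$. We decide 3-SAT in randomized time $2^{O(\theta n)}$, where the implied constant does not depend on $\theta$.

Given a formula on $n$ variables, let $\nu=\lceil\frac12\log_2n\rceil$, $p=2^\nu$ and $k=\lceil n/\nu\rceil$. For large $n$, we have $p\le k$. Identify assignments, padded with dummy variables, with the binary digits of $a\in\{0,\dots,p-1\}^k$. Let $\mathcal A$ be the set of satisfying assignments. The generator returns $g=n^{O(1)}$ functions.

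Put $m=\lceil\theta k\rceil$. Let $V$ be the complex span of the monomials of degree at most $m$ in $(\xi,G)$. The number of these monomials is at most

$$
D=(g+k+1)^m=2^{O(\theta n)}.
$$

If the formula is satisfiable, there are $a\in\mathcal A$ and an integer-valued $z$ in the span of $G$ such that $R=z-a^\top\xi$ takes values in $[0,E(k)+1]$. We have $\chi(-a^\top\xi)=\chi(R)$. The Taylor polynomial of $\chi$ of degree $m$ has error at most $(2\pi(E(k)+1))^{m+1}/(m+1)!$ on this range, and this is at most $1/4$ for large $n$. Hence $\chi(-a^\top\xi)$ is uniformly within $1/4$ of an element of $V$.

We recover $a$ one coordinate at a time, following the idea of [19]. Draw $S$ independent uniform points from $\{0,\frac1p,\dots,\frac{p-1}p\}^k$, and equip $\mathbb C^S$ with the averaged inner product. For $b\in\{0,\dots,p-1\}^j$, let $w_b\in\mathbb C^S$ be the unit vector that lists the values of $\chi(-\sum_{i\le j}b_i\xi_i)$ on the sample.

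Apply Hoeffding's inequality and a union bound over the non-zero vectors modulo $p$. For a suitable $S=O(D^2n)$, with probability at least $2/3$,

$$
|\langle w_b,w_{b'}\rangle|\le\frac1{4D}\qquad\text{for all distinct }b,b'\text{ of equal length}.\tag{7.1}
$$

Let $V_j\subseteq\mathbb C^S$ be obtained by evaluating $V$ at the sample points after setting their last $k-j$ coordinates to zero. This space is spanned by at most $D$ known rational vectors, so its orthogonal projector can be computed exactly.

Start with the empty prefix. At step $j$, extend each retained prefix in all $p$ ways. For each extension $b$, compute the distance from $w_b$ to $V_j$ within $1/8$, and retain $b$ if the computed value is at most $3/8$. Every prefix of $a$ is retained, since its distance is at most $1/4$.

Each retained vector has squared projection at least $3/4$ onto $V_j$. Suppose that (7.1) holds and that $4D$ prefixes are retained at some step. Their Gram matrix has norm at most 2, so their squared projections sum to at most $2\dim V_j\le2D$. They also sum to at least $3D$, which is a contradiction.

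We may therefore abort whenever $4D$ prefixes are retained. At the end, we test all retained assignments. The algorithm never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $2/3$. Its running time is polynomial in $D$ and $n$. Since $\theta$ is arbitrary, the hypothesis fails. □

The proof of Theorem 5 needs the following lemma, which turns small Fourier moments into a lower bound on the mean.

**Lemma 2** *Let $R$ be a random variable with values in $[0,n]$, and let $m$ be an integer with $1\le m\le n$. If*

$$
\big|\mathbb E\big((R/n)^l\chi(R)\big)\big|\le e^{-2m},\qquad l=0,\dots,m-1,
$$

*then $\mathbb ER\ge m^2/(500n)$.*

*Proof* Let $\varphi(\zeta)=\mathbb E\exp(\mathrm i\zeta R)$ and $\rho=m/(e^2n)$. For real $t$ with $|t|\le\rho$, expand $\exp(\mathrm itR)$ up to degree $m-1$. Using $m!\ge e(m/e)^m$, we obtain

$$
|\varphi(2\pi+t)|\le e^{\rho n}e^{-2m}+\frac{(\rho n)^m}{m!}\le e^{-m}\big(e^{-m(1-e^{-2})}+e^{-1}\big)\le e^{-m}.
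$$

Since $R\ge0$, the entire function $\varphi$ is bounded by 1 on the closed upper half-plane. The Poisson inequality for bounded analytic functions [12, Chap. II] gives

$$
\log|\varphi(\mathrm i)|\le\frac1\pi\int_{\mathbb R}\frac{\log|\varphi(t)|}{1+t^2}\,dt.
$$

The integrand is non-positive everywhere. On $[2\pi-\rho,2\pi+\rho]$, it is at most $-m/43$. By Jensen's inequality, $\varphi(\mathrm i)=\mathbb Ee^{-R}\ge e^{-\mathbb ER}$. Thus $\mathbb ER\ge2\rho m/(43\pi)\ge m^2/(500n)$. □

*Proof of Theorem 5* Let $R=z-a^\top\xi\in[0,n]$ and $m=\lfloor n/(16d)\rfloor$. We may assume that $m\ge1$.

For a real kernel $K(a,\xi)$, let $\gamma(K)$ be the infimum of the numbers $M$ such that $K=\langle u(a),v(\xi)\rangle$, for finite-dimensional measurable vectors with $\|u(a)\|_2\le M$ and $\|v(\xi)\|_2\le1$. This is the factorization norm of [20]. It is a norm, and tensor products show that $\gamma(KK')\le\gamma(K)\gamma(K')$.

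The functions $\chi(a^\top\xi)$, $a\in\mathcal A$, are orthonormal. The vectors $\hat v(a)=\mathbb E_\xi(v(\xi)\chi(-a^\top\xi))$ therefore satisfy $\sum_a\|\hat v(a)\|_2^2\le1$. The Cauchy–Schwarz inequality and $|\mathcal A|=\binom{n^2}n\ge n^n$ give

$$
\big|\mathbb E\big(K(a,\xi)\chi(-a^\top\xi)\big)\big|\le\gamma(K)\,|\mathcal A|^{-1/2}\le\gamma(K)\,n^{-n/2}.\tag{7.2}
$$

We claim that $\gamma(R/n)\le2k^{2d}$ in both cases.

In case (a), the bounded functions $R(a,\cdot)/n$ span a space of dimension at most $k^d+k$. Choose an Auerbach basis for the supremum norm, that is, a basis of unit vectors whose coordinate functionals have norm 1. It expresses $R/n$ as a sum of at most $k^d+k$ products $u_l(a)v_l(\xi)$ with $|u_l|,|v_l|\le1$. The claim follows.

In case (b), a halfspace indicator has the form $\mathbf 1(\alpha(\xi)\ge\beta(a))$, or the same form with a strict inequality. The function $\beta$ takes fewer than $2^k$ values. Ranking them, we can write the indicator as $\mathbf 1(I(\xi)>J(a))$, where $I$ and $J$ are $k$-bit integers. This equals

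$$
\sum_{t=1}^k\mathbf 1(\text{the leading }t-1\text{ bits of }I\text{ and }J\text{ agree})\,I_t\,(1-J_t),
$$

where $I_t$ and $J_t$ denote the $t$th leading bits. Each summand is an inner product of two vectors that are either zero or standard basis vectors. The indicator thus has norm at most $k$, and so $\gamma(z)\le k^{2d}$. Since $\gamma(a^\top\xi)\le k$, the claim follows.

Now $2k^{2d}\le n^{5d}$, and $\chi(R)=\chi(-a^\top\xi)$ because $z$ is integer-valued. For $l<m$, inequality (7.2) yields

$$
\big|\mathbb E\big((R/n)^l\chi(R)\big)\big|\le n^{5dm-n/2}\le n^{-3dm}\le e^{-2m}.
$$

Lemma 2 and $\mathbb E(a^\top\xi)=n/2$ complete the proof. □
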